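\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\osc}{osc}

\title{Borel summability of single-input correlators\\ in deep tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the $1/N$ expansion determines the single-input correlators of a deep tanh network exactly. The network is fully connected, has width $N$, and is at Gaussian initialization with arbitrary variances $\sigma_w^2>0$ and $\sigma_b^2>0$. At any finite depth, every permutation-invariant polynomial correlator of the neurons, their activations and their input derivatives equals the Borel sum of its expansion, for every $N\geq1$. For correlators without derivatives, and $N$ above a depth-independent threshold, the result is uniform in depth and persists at infinite depth. For large $N$, the relaxation rate of the variance and the growth rate of the mean squared input derivative are also Borel sums. Resummation is necessary: from the third layer on, the series for the propagator diverges factorially for almost every $\sigma_w^2$. The proof rests on a positivity property of tanh, which allows us to continue the network to complex width. When the first-layer variance is large enough, an arbitrarily small analytic change of the activation in one layer destroys the conclusion.
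\end{abstract}

\section{Introduction}

Much of the theory of deep neural networks (DNNs) at finite width is perturbation theory. A random network with $N$ neurons per layer becomes Gaussian as $N\to\infty$, and its correlators can be expanded in $1/N$ about this limit \cite{Yaida,RYH}. In the NN/QFT correspondence, the terms of the expansion are Feynman diagrams of a field theory \cite{HMS,GJ,Seg}. Jefferson and Ramakrishnan \cite{JR} recently formulated such a theory on the lattice of layers, with neuron permutations as a gauge symmetry. They studied the propagator and the gauge-invariant amplitudes at a single input, with tanh as the working example, and asked whether methods such as resurgence could extract non-perturbative information from the analytic structure of the propagator. They also noted signs of a breakdown at strong 't~Hooft coupling $\sigma_w^2$.

Behind these questions lies a more basic one: do the perturbative coefficients determine the network? They need not, since a correlator could contain terms of size $e^{-cN}$ that no order of the expansion detects. Hanin \cite{Hanin} proved that the expansion is asymptotic at fixed depth, and Celli \cite{Celli} obtained sharp total variation bounds at each fixed order. These results allow general activations and several inputs, but do not sum the series. The convergence result in \cite{JR} concerns a sum over diagrams at one order in $1/N$. Exact formulas are available for linear and ReLU networks \cite{ZP,Noci}, where homogeneity makes the variance a product of independent factors in the absence of biases. In constructive field theory, Borel summability in $1/N$ has been proved for $\mathrm{O}(N)$ vector models, e.g., at high temperature \cite{FMR} and in a bounded domain of couplings \cite{FGPV}; see also \cite{BR}.

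Here we answer the question for the standard tanh network at initialization, with one input and non-zero bias variance. Every gauge-invariant polynomial correlator is the Borel sum of its $1/N$ expansion, at every coupling, every finite depth and every width, down to $N=1$ (Theorem~\ref{thm:main}). No further non-perturbative term is needed. For correlators without input derivatives and $N>N_0(\sigma_w,\sigma_b)$, this holds uniformly in depth and on the infinite lattice. For large $N$, it also holds for the two rates that set the depth scales of the ensemble (Theorem~\ref{thm:scales}).

The mechanism is the pole structure of tanh. The product formula for cosh exhibits $\sech^2$ as a positive mixture of Gaussians. This forces the partition function of a single neuron to be free of zeros on the whole cut plane of the variance. We use this to build a transfer operator for complex $N$, and to control it up to the edge of the half-plane $\Re N>0$ with no smallness assumption on the couplings.

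The paper proceeds as follows. In sec.~\ref{sec:complex} we continue the network to complex width, and in sec.~\ref{sec:borel} we resum its correlators. Sec.~\ref{sec:scales} treats the depth scales. In sec.~\ref{sec:large} we prove divergence of the propagator series for almost every coupling, and show that analyticity of the activation does not suffice for summability. Open problems are discussed in sec.~\ref{sec:disc}. The estimates on a single neuron are proved in appendix~\ref{app}.

\section{The DNN at complex width}\label{sec:complex}

Fix an input $x\in\mathbb{R}^d$, and abbreviate $w=\sigma_w^2>0$, $b=\sigma_b^2>0$ and $\phi=\tanh$. The network is
\begin{equation}\label{net}
h_1=W_1x+\mathbf{b}_1,\qquad h_{\ell+1}=W_{\ell+1}\phi(h_\ell)+\mathbf{b}_{\ell+1},\qquad h_\ell\in\mathbb{R}^N .
\end{equation}
All parameters are independent centered Gaussians. The biases have variance $b$, the entries of $W_1$ have variance $w/d$, and the other weights have variance $w/N$. Given the earlier layers, the neurons $h^i_\ell$ are independent centered Gaussians of variance $K_\ell$, where
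\begin{equation}\label{chain}
K_1=b+\frac{w}{d}|x|^2,\qquad K_{\ell+1}=b+\frac wN\sum_{i=1}^N\phi(h_\ell^i)^2 .
\end{equation}

An \emph{insertion} at layer $\ell$ is an average
\[
\frac1N\sum_{i=1}^N P\big(h^i_\ell,\ \phi(h^i_\ell),\ \partial_xh^i_\ell,\ \partial_x^2h^i_\ell,\ldots\big),
\]
where $P$ is a real polynomial involving finitely many derivatives. An \emph{observable} $\mathcal{O}$ is a finite product of insertions at arbitrary layers. Up to powers of $N$, every polynomial in the neurons that is invariant under layerwise permutations is a linear combination of observables. Examples of correlators $\E\mathcal{O}$ are the propagator $X_\ell=\E(h_\ell^1)^2$ and the amplitudes $N^{-2}\E\,|h_\ell|^2|h_\rho|^2$.

Throughout, $g$ is a standard Gaussian. Positive constants $C,c$ may change from line to line and depend on $w,b$.

\subsection{The single-neuron free energy}

For $s\geq0$ and $K>0$, define
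\begin{equation}
M(s,K)=\E\,e^{-sw\phi(\sqrt Kg)^2},\qquad \psi(s,K)=bs-\log M(s,K).
\end{equation}
Then \eqref{chain} gives
\begin{equation}\label{laplace}
\E\big[e^{-NsK_{\ell+1}}\,\big|\,K_\ell=K\big]=e^{-N\psi(s,K)} .
\end{equation}
Here $s$ plays the role of the auxiliary field conjugate to the variance, as in \cite{GJ,Seg,JR}. The infinite-width variance map is
\[
m(K)=\partial_s\psi(0,K)=b+w\,\E\,\phi(\sqrt Kg)^2 .
\]

The product formula for cosh yields
\begin{equation}\label{tau}
1-\phi(h)^2=\prod_{j\geq0}\Big(1+\frac{h^2}{\pi^2(j+\frac12)^2}\Big)^{-2}=\E\,e^{-\tau h^2},
\qquad \tau=\sum_{j\geq0}\frac{\gamma_j}{\pi^2(j+\frac12)^2},
\end{equation}
where the $\gamma_j$ are independent with density $ye^{-y}$ on $(0,\infty)$. This representation is classical; see \cite{BPY}. Note that $\E\tau=1$. Let $\tau_n$ be a sum of $n$ independent copies of $\tau$, with $\tau_0=0$, and put
\[
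R_n(K)=(1+2K\tau_n)^{-1/2},\qquad M_n(K)=\E R_n(K),\qquad p_n(s)=e^{-ws}\frac{(ws)^n}{n!}.
\]
For $K>0$ we have $M_n(K)=\E\sech^{2n}(\sqrt Kg)$, so
\begin{equation}\label{poisson}
M(s,K)=\sum_{n\geq0}p_n(s)M_n(K).
\end{equation}
The right-hand side makes sense on the cut plane $\Omega=\mathbb{C}\setminus(-\infty,0]$. For fixed $K\in\Omega$, all the $R_n(K)$ lie in one closed quadrant: the first if $\Im K\leq0$, and the fourth if $\Im K\geq0$. For $s\geq0$ the terms of \eqref{poisson} therefore cannot cancel, and $M(s,\cdot)$ has no zero in $\Omega$.

We need two quantitative consequences, both proved in appendix~\ref{app}.

\begin{lemma}\label{lem:hol}
There is $\eta_0>0$ such that $\psi$ extends holomorphically to $D\times\Omega$, where $D=\{s:\operatorname{dist}(s,[0,\infty))<\eta_0\}$. For each $j\geq1$, $\partial_s^j\psi$ is bounded there. For real $r\geq0$, $|\Im\psi(r,K)|\leq\pi/2$ and $|M(r,K)|\leq1+Cr$.
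\end{lemma}

The second consequence supplies a contour along which \eqref{laplace} decays even when $N$ is nearly imaginary. Set $\varepsilon=\min(1,b/4w)$ and $r_*=\max(1,4/b)$. For $\alpha>0$ and $0\leq\theta<\pi/2$, let
\begin{equation}
\begin{gathered}
\eta(r)=\alpha\min(r,r_*),\qquad \Gamma=\{r-i\eta(r):r\geq0\},\\
\Sigma_\theta=\Big\{K\neq0:\ -\frac\pi2-\theta<\arg K<\frac\pi2-\theta+(1+\varepsilon)\alpha\Big\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sector}
If $\alpha$ is small enough, then $\Gamma\subset D$ and
\begin{equation}\label{sector}
\Re\big(e^{i\theta}\psi(s,K)\big)\geq\frac b2\Re\big(e^{i\theta}s\big)
\qquad\text{for all }0\leq\theta<\frac\pi2,\ s\in\Gamma,\ K\in\Sigma_\theta .
\end{equation}
\end{lemma}

Fix such an $\alpha<1$, and write $\alpha_0=\arctan\alpha$ and $\beta=\theta-\alpha_0$. Then $\cos\beta\geq\sin\alpha_0$ for all $\theta$, and $\Sigma_\theta$ contains the half-plane $\Re(e^{i\beta}K)>0$. Letting $s\to0$ in \eqref{sector} gives
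\begin{equation}\label{mhalf}
\Re\big(e^{i\beta}m(K)\big)\geq\frac b2\cos\beta,\qquad K\in\Sigma_\theta .
\end{equation}

\subsection{Transfer operators}

Let $H^\infty(\cdot)$ denote the space of bounded holomorphic functions. We write $\|\cdot\|_\theta$ for the norm of $H^\infty(\Sigma_\theta)$ and for the associated operator norm. For $f\in H^\infty(\Omega)$ and $\Re t>0$, define the inverse Laplace transform
\[
\hat f(t)=\frac1{2\pi i}\int e^{tK}f(K)\,dK .
\]
The contour runs from infinity to $0$ along a ray in the lower half-plane, and back to infinity along a ray in the upper half-plane, with $\Re(tK)<0$ on both. By Cauchy's theorem the choice of rays is immaterial. Thus $\hat f$ is holomorphic, and rays approaching the cut give $|\hat f(t)|\leq\sup|f|/(\pi\Re t)$. Fubini's theorem and Cauchy's formula give
\begin{equation}\label{inv}
f(K)=f(b)+\int_0^{e^{i\beta}\infty}\hat f(t)\big(e^{-tK}-e^{-tb}\big)\,dt,\qquad \Re(e^{i\beta}K)>0 .
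\end{equation}

Now let $\arg N=\theta$ and $t=Ns$, with $s=r-i\eta(r)\in\Gamma$. We may take $\partial\Sigma_\theta$ as the contour. On its lower ray $\Re(tK)=-|N|\eta(r)|K|$, and on its upper ray $\Re(tK)\leq-|tK|\sin(\varepsilon\alpha)$. Hence
\begin{equation}\label{fhat}
|\hat f(Ns)|\leq\frac{C\|f\|_\theta}{|N|\,\eta(r)} .
\end{equation}
In particular $|\hat f(t)|\leq C\|f\|_\theta/|t|$ when $\arg t=\beta$. The same contour, taken as a limit from inside, defines $\hat f$ at these points for every $f\in H^\infty(\Sigma_\theta)$, and \eqref{inv} and \eqref{fhat} remain valid.

By a \emph{vertex} $a(s,K)$ we mean a real polynomial in $s$ and the $\partial_s^j\psi(s,K)$, $j\geq1$. For $\Re N>0$ define
\begin{equation}\label{T}
T_N[a]f(K)=a(0,K)f(b)+\int_0^\infty\hat f(Ns)\Big(a(s,K)e^{-N\psi(s,K)}-a(0,K)e^{-Nbs}\Big)N\,ds .
\end{equation}
By Lemma~\ref{lem:hol}, the bracket is $O(s)$ at the origin and decays exponentially, uniformly in $K\in\Omega$ and locally uniformly in $N$. Hence $T_N[a]$ is a bounded operator on $H^\infty(\Omega)$ that depends holomorphically on $N$. We write $T_N=T_N[1]$. Since $\hat1=0$, we have $T_N1=1$.

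\begin{lemma}\label{lem:rules}
Let $L$ be the deepest layer in $\mathcal{O}$. For all integers $N\geq1$, $\E\mathcal{O}$ is a fixed finite sum of terms
\begin{equation}\label{product}
\big(T_N[a_1]\cdots T_N[a_L]1\big)(K_1),
\end{equation}
with coefficients that are real polynomials in $1/N$. Suppose that $\mathcal{O}$ has $j$ insertions and no derivatives. Then at most $2j$ of the $a_\ell$ differ from $1$. Moreover, as the insertions are moved between layers, the number of terms stays bounded, and the vertices and coefficients range over a finite set.
\end{lemma}

\begin{proof}
Let $y^i_\ell$ be the vector of $h^i_\ell$ and its input derivatives, up to the highest order in $\mathcal{O}$. Given the earlier layers, these vectors are independent centered Gaussians with a common covariance $\mathsf{C}_\ell$, one of whose entries is $K_\ell$. Each entry of $\mathsf{C}_{\ell+1}$ is an insertion at layer $\ell$.

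Let $Z$ be a product of $n$ insertions at layer $\ell$, and expand it according to which neuron indices coincide. A term with $k$ distinct neurons has weight $N(N-1)\cdots(N-k+1)/N^n$. This is a polynomial in $1/N$, and it vanishes at positive integers $N<k$. In the conditional expectation of $Ze^{-NsK_{\ell+1}}$, each of these neurons contributes a factor $\E[P(y,\phi(h))e^{-sw\phi(h)^2}]$.

Gaussian integration by parts removes the powers of $y$. Since $\phi'=1-\phi^2$, it leaves a combination of the quantities $\E[\phi^qe^{-sw\phi^2}]$, with coefficients polynomial in $s$ and $\mathsf{C}_\ell$. These quantities vanish for odd $q$. For even $q$ they equal $(-\partial_s/w)^{q/2}M$, which is $M$ times a vertex. The conditional expectation of $Ze^{-NsK_{\ell+1}}$ is therefore a combination of terms $a(s,K_\ell)e^{-N\psi(s,K_\ell)}$, with coefficients polynomial in $1/N$ and $\mathsf{C}_\ell$. By \eqref{inv} with $\beta=0$, that of $Zf(K_{\ell+1})$ is the same combination of the terms $T_N[a]f(K_\ell)$.

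Treat the entries of $\mathsf{C}_\ell$ as insertions at layer $\ell-1$, and iterate down to the deterministic $\mathsf{C}_1$. If there are no derivatives, only powers of $K_\ell$ are passed down. These are polynomials in $\phi(h_{\ell-1})$ and need no integration by parts, so they pass nothing further. Thus each insertion affects at most two layers.
\end{proof}

We denote this finite sum by $F(N)$. It is holomorphic for $\Re N>0$ and real for real $N$, and it is our continuation of $\E\mathcal{O}$ to complex width.

\section{Resummation of neuron correlators}\label{sec:borel}

Our target is the estimate
\begin{equation}\label{gevrey}
\Big|F(N)-\sum_{k<n}F_kN^{-k}\Big|\leq CA^n\,n!\,|N|^{-n}\qquad\text{for all }n\geq0 .
\end{equation}
The Nevanlinna--Sokal theorem \cite{Sokal} states the following. Suppose that $F$ is holomorphic and obeys \eqref{gevrey} on a half-plane $\Re N>\nu>0$. Then $B(\zeta)=\sum_kF_k\zeta^k/k!$ converges for $|\zeta|<1/A$ and continues holomorphically to $\{\operatorname{dist}(\zeta,[0,\infty))<1/A\}$. Furthermore, for $\Re N>\nu$,
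\begin{equation}\label{borel}
F(N)=N\int_0^\infty e^{-N\zeta}B(\zeta)\,d\zeta ,
\end{equation}
with an absolutely convergent integral. In this situation $F$ is called the Borel sum of its expansion.

\subsection{A cutoff on the auxiliary field}

We compare \eqref{T} with operators that are holomorphic at $N=\infty$. For $\Re\Lambda>0$, let
\begin{equation}\label{TL}
T^\Lambda_N[a]f(K)=a(0,K)f(b)+\int_0^\Lambda\hat f(t)\Big(a(t/N,K)e^{-N\psi(t/N,K)}-a(0,K)e^{-bt}\Big)dt .
\end{equation}
On $H^\infty(\Omega)$ this is holomorphic in $(\Lambda,1/N)$ for $|\Lambda/N|<\eta_0$, including $1/N=0$, with no restriction on $\arg N$. Let also $T_\infty[a]f=a(0,\cdot)\,f\circ m$ and $T_\infty=T_\infty[1]$.

\begin{lemma}\label{lem:cut}
There are $s_0\in(0,1)$ and $c>0$, depending only on $w,b$, such that the following hold for each vertex $a$, uniformly in $\theta$.

(i) If $\arg\Lambda=\beta$ and $1\leq|\Lambda|\leq s_0|N|$, then
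\[
\|T^\Lambda_N[a]-T_\infty[a]\|_\theta\leq C_a\big(|N|^{-1}+e^{-c|\Lambda|}\big),\qquad
\|\partial_\Lambda T^\Lambda_N[a]\|_\theta\leq C_ae^{-c|\Lambda|}.
\]

(ii) Put $\Lambda(N)=s_0e^{-i\alpha_0}N$. If $\arg N=\theta$, $\Re N\geq\nu>0$ and $s_0|N|\geq1$, then $T_N[a]$ extends to $H^\infty(\Sigma_\theta)$, and
\[
\big\|T_N[a]-T_N^{\Lambda(N)}[a]\big\|_\theta\leq C_{a,\nu}\,e^{-c|N|}.
\]
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:hol} gives $N\psi(t/N,K)=tm(K)+O(|t|^2/|N|)$. For small $s_0$, by \eqref{mhalf}, both $N\psi(t/N,K)$ and $tm(K)$ have real part at least $c|t|$ on the segment of integration. Thus the integrand of \eqref{TL} differs from its value at $N=\infty$ by at most $C_a\|f\|_\theta(1+|t|)e^{-c|t|}/|N|$. At $N=\infty$, extending the integral to the whole ray costs $C_a\|f\|_\theta e^{-c|\Lambda|}$ and produces $T_\infty[a]f$, by \eqref{inv}. The derivative in $\Lambda$ is the integrand at $t=\Lambda$.

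(ii) For $f\in H^\infty(\Omega)$, move the contour in \eqref{T} to $\Gamma$. The region crossed lies in $D$ and has $\Re(Ns)\geq\nu\Re s$, and for fixed $N$ the integrand decays exponentially there. The resulting formula defines the extension. The part $|s|\leq s_0$ of $\Gamma$ gives $T_N^{\Lambda(N)}[a]$. By \eqref{sector} and \eqref{fhat}, the rest has norm at most
\[
C_a\int_{s_0\cos\alpha_0}^\infty(1+r)^{C_a}e^{-\frac b2(r\Re N+\eta(r)\Im N)}\,dr\leq C_{a,\nu}\,e^{-c|N|}.\qedhere
\]
\end{proof}

Exponentially small cutoff errors imply factorial bounds. We use the following version of this familiar principle, cf.~\cite{RS}.

\begin{lemma}\label{lem:crit}
Let $F$ be holomorphic on $\{\Re N>\nu,\ |N|>\Lambda_0/s_0\}$ and real for real $N$. Let $F^\Lambda(N)$ be continuous in $(\Lambda,1/N)$ on the region $\Lambda_0\leq|\Lambda|\leq s_0|N|$, $-\alpha_0\leq\arg\Lambda<\pi/2-\alpha_0$, and holomorphic in its interior. Suppose that
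\begin{equation}\label{three}
|F^\Lambda|\leq C,\qquad|\partial_\Lambda F^\Lambda|\leq Ce^{-c|\Lambda|},\qquad
|F(N)-F^{\Lambda(N)}(N)|\leq Ce^{-c|N|}\quad(\Im N\geq0).
\end{equation}
Then $F$ obeys \eqref{gevrey} on its domain, with $A$ depending only on $\Lambda_0,s_0,c$.
\end{lemma}

\begin{proof}
Let $\Im N\geq0$. Integrating $\partial_\Lambda F^\Lambda$ along the arc from $\Lambda(N)$ to $s_0|N|$, and then along the real axis, gives
\[
F(N)=F^{\Lambda_0}(N)+\int_{\Lambda_0}^{s_0|N|}\partial_\Lambda F^\Lambda(N)\,d\Lambda+O(e^{-c|N|/2}).
\]
By Cauchy's estimate, the $k$th Taylor coefficient of $\partial_\Lambda F^\Lambda$ in $1/N$ is at most $C(\Lambda/s_0)^ke^{-c\Lambda}$ in modulus. Define $F_k$ as the integral of this coefficient over $[\Lambda_0,\infty)$, plus the $k$th coefficient of $F^{\Lambda_0}$.

By the Schwarz lemma, a holomorphic function bounded by $1$ on $|z|<R$ has $n$th Taylor remainder at most $(n+1)|z/R|^n$. Use this for $\Lambda\leq s_0|N|$, and the coefficient bound for $\Lambda>s_0|N|$. The left-hand side of \eqref{gevrey} is then at most
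\[
\frac{C(n+1)}{(s_0|N|)^n}\Big(\Lambda_0^n+\int_{\Lambda_0}^\infty\Lambda^ne^{-c\Lambda}d\Lambda\Big)+Ce^{-c|N|/2}\leq C'A^nn!\,|N|^{-n}.
\]
The $F_k$ are real because $F$ is real on the real axis, so conjugation covers $\Im N<0$.
\end{proof}

\subsection{Arbitrarily many layers}

It remains to control long products of transfer operators. Write $\osc f$ for the diameter of $f(\Sigma_\theta)$. By \eqref{mhalf} and the boundedness of $m$, the set $m(\Sigma_\theta)$ lies in a convex set of bounded diameter, at distance at least $\frac b2\sin\alpha_0$ from the complement of $\Sigma_\theta$. Harnack's inequality, applied to $\Re(e^{i\varphi}f)$ after subtracting its infimum or subtracting it from its supremum, therefore gives
\begin{equation}\label{harnack}
\osc(f\circ m)\leq q_0\osc f
\end{equation}
with $q_0<1$ independent of $\theta$.

Let $T$ be either $T_N$ with $\Re N>\Lambda_0/s_0$, or $T^\Lambda_N[1]$ with $|\Lambda|\geq\Lambda_0$, acting on the space specified in Lemma~\ref{lem:cut}. For large $\Lambda_0$, the norm $\|T-T_\infty\|_\theta$ is as small as we wish. Any operator $E$ that annihilates constants satisfies $\|Ef\|_\theta\leq\|E\|_\theta\osc f$. Applying this to $T-T_\infty$ and to $T-1$, we find $q<1$ such that
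\begin{equation}\label{power}
\osc T^nf\leq2q^n\|f\|_\theta,\qquad\|T^{n+1}-T^n\|_\theta\leq Cq^n,\qquad\|T^n\|_\theta\leq C .
\end{equation}
If $T$ and $\tilde T$ are two such operators on the same space and $E1=0$, it follows that
\[
\Big\|\sum_{j<n}T^jE\,\tilde T^{n-1-j}\Big\|_\theta\leq C\|E\|_\theta .
\]
Taking $E=\partial_\Lambda T^\Lambda_N[1]$ and $E=T_N-T_N^{\Lambda(N)}[1]$ yields, uniformly in $n$,
\begin{equation}\label{powerdiff}
\big\|\partial_\Lambda\big(T^\Lambda_N[1]^n\big)\big\|_\theta\leq Ce^{-c|\Lambda|},\qquad
\big\|T_N^n-T_N^{\Lambda(N)}[1]^n\big\|_\theta\leq Ce^{-c|N|}.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the tanh network \eqref{net} with any $w,b>0$ and any fixed input $x$. Let $\mathcal{O}$ be an observable, and let $F$ be the continuation of $\E\mathcal{O}$ from Lemma~\ref{lem:rules}.

(a) For every $\nu>0$, $F$ obeys \eqref{gevrey} on $\Re N>\nu$. Consequently, for every integer $N\geq1$,
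\[
\E\mathcal{O}=N\int_0^\infty e^{-N\zeta}B(\zeta)\,d\zeta ,
\]
where $B$ is the analytically continued Borel transform of the $1/N$ expansion of $\E\mathcal{O}$.

(b) Suppose that $\mathcal{O}$ contains no input derivatives. There are $N_0$ and $A$, depending only on $w,b$, such that \eqref{gevrey} holds on $\Re N>N_0$ with $C$ independent of the layers at which the insertions are placed. If all insertions are translated together to infinite depth, then $F(N)$ converges for $\Re N>N_0$, and so does each $F_k$. The limits obey \eqref{gevrey} and \eqref{borel} on that half-plane.
\end{theorem}

\begin{proof}
Define $F^\Lambda$ by replacing each $T_N[a]$ in \eqref{product} with $T^\Lambda_N[a]$. All these operators act on $H^\infty(\Omega)$, so $F^\Lambda(N)$ is a single holomorphic function, independent of $\theta$. Since $K_1$ lies in every $\Sigma_\theta$, we may estimate it in whichever norm matches $\arg\Lambda$.

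For (a), there are finitely many factors, and Lemma~\ref{lem:cut} gives \eqref{three}. Lemma~\ref{lem:crit} then gives \eqref{gevrey} for $|N|>\Lambda_0/s_0$, and hence $|F_k|\leq CA^kk!$. On the rest of the half-plane $F$ is bounded, and
\[
\sum_{k\leq n}A^kk!\,|N|^{-k}\leq e^{|N|/A}A^nn!\,|N|^{-n}.
\]
So \eqref{gevrey} holds there too, with a larger $C$.

For (b), each product consists of at most $2j$ operators $T_N[a]$ separated by powers of $T_N$. By \eqref{power} and \eqref{powerdiff}, the bounds \eqref{three} hold for $\Re N>N_0=\Lambda_0/s_0$, with constants independent of those powers. Once all insertions lie beyond the first layer, translating them by $n$ more layers multiplies each product on the left by $T_N^n$. This converges by \eqref{power}. The uniform bound \eqref{gevrey} then implies convergence of the $F_k$, by induction on $k$, and it passes to the limit.
\end{proof}

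In case (b), truncating the series at order $\lfloor N/A\rfloor$ leaves an error $O(\sqrt Ne^{-N/A})$ at all depths simultaneously.

\section{Depth scales at finite width}\label{sec:scales}

The map $m$ is increasing, concave and bounded on $(0,\infty)$, with $m(0^+)=b$. It therefore has a unique positive fixed point $K_*$. At infinite width, propagation through many layers is governed by \cite{Poole,Sch}
\[
\chi_\parallel=m'(K_*)\in(0,1),\qquad \chi_\perp=wM_2(K_*).
\]
The first gives the relaxation rate of the variance, and the condition $\chi_\perp=1$ defines the edge of chaos. Finding the finite-width corrections to this picture was a central aim of \cite{GJ}. Since $m'=w\E[\phi'^2+\phi\phi'']$ and $\phi\phi''\leq0$, we have $\chi_\perp>\chi_\parallel$.

\begin{theorem}\label{thm:scales}
Let $w,b>0$, and consider
\[
\chi_\parallel(N)=\lim_{\ell\to\infty}\frac{X_{\ell+1}-X_\ell}{X_\ell-X_{\ell-1}},\qquad
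\chi_\perp(N)=\lim_{\ell\to\infty}\frac{\E|\partial_eh_{\ell+1}|^2}{\E|\partial_eh_\ell|^2}.
\]
For the first limit assume $K_1\neq K_*$. For the second, let $\partial_e$ be the input derivative along a unit vector $e$ orthogonal to $x$. There is $N_0=N_0(w,b,x)$ such that these limits exist for integers $N>N_0$, and extend to holomorphic functions obeying \eqref{gevrey} on $\Re N>N_0$. They are thus the Borel sums of their expansions, whose leading terms are $\chi_\parallel$ and $\chi_\perp$.
\end{theorem}

\begin{proof}
We use the perturbation theory of a simple isolated eigenvalue \cite{Kato}, in the following form. Suppose that $\|\lambda_0^{-n}S_0^n-P_0\|\leq Cq^n$ for all $n\geq0$, where $q<1$ and $P_0$ is a projection of rank one. Then every $S$ close enough to $S_0$ has an eigenvalue $\lambda(S)$ and a rank-one projection $P(S)$, holomorphic and Lipschitz in $S$, with $\|\lambda(S)^{-n}S^n-P(S)\|\leq C'q'^n$ and $q'<1$. All constants depend only on $C,q,\lambda_0$, since these bound the resolvent of $S_0$.

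In each case we will find an operator $S$, built from transfer operators, such that the sequence in question is $Y_n=\mathcal{L}(S^nf)$ for a bounded functional $\mathcal{L}$. We will check that at $N=\infty$ the hypothesis above holds uniformly in $\theta$, and that $\mathcal{L}(P_0f)\neq0$.

This suffices. For $\Lambda_0$ large, Lemma~\ref{lem:cut} shows that $\lambda(S)=\lim Y_{n+1}/Y_n$ uniformly, both for the exact operators and for those with a cutoff. Hence the eigenvalues define holomorphic functions of $N$, or of $(\Lambda,1/N)$, that do not depend on $\theta$. The Lipschitz bound gives \eqref{three}, and Lemma~\ref{lem:crit} applies.

By \eqref{harnack}, the iterates $m^n$ converge to $K_*$ geometrically on $\Sigma_\theta$, uniformly in $\theta$. Also, every $\Sigma_\theta$ contains a fixed disc about $K_*$.

\emph{The variance.} Let $S$ be $T_N$ acting on functions modulo constants. Then $X_{n+3}-X_{n+2}=\mathcal{L}(S^nm)$, where $\mathcal{L}f=((T_N-1)f)(K_1)$. This functional is close to its value at $N=\infty$, by Lemma~\ref{lem:cut}. Koenigs' linearization at the attracting fixed point gives $m^n-K_*=\chi_\parallel^n\Phi+O(\chi_\parallel^{2n})$, with $\Phi'(K_*)=1$. Hence
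\[
f\circ m^n=f(K_*)+\chi_\parallel^nf'(K_*)\Phi+O\big(\chi_\parallel^{2n}\|f\|_\theta\big),
\]
and $P_0f=f'(K_*)\Phi$. Since $m$ is strictly increasing, the orbit of $K_1\neq K_*$ never hits $K_*$, so $\Phi(K_1)\neq0$. Therefore $\mathcal{L}(P_0m)=\chi_\parallel(\chi_\parallel-1)\Phi(K_1)\neq0$ at $N=\infty$.

\emph{The derivative.} Write $v=\partial_eh$. Let $V$ be the conditional variance of $v^i$, and $U$ its conditional covariance with $h^i$. At the next layer these become
\[
V_+=\frac wN\sum_i\phi'(h^i)^2(v^i)^2,\qquad U_+=\frac wN\sum_i\phi(h^i)\phi'(h^i)v^i .
\]
Integration by parts gives $\E[v^iv^jH(h)]=V\delta^{ij}\E H+U^2\E\,\partial_i\partial_jH$. So taking the conditional expectation across one layer preserves functions of the form $Vf_1(K)+U^2f_2(K)$. As in Lemma~\ref{lem:rules}, it acts on $f=(f_1,f_2)$ by a $2\times2$ matrix $S$ whose entries are combinations of operators $T_N[a]$, with coefficients polynomial in $1/N$. At $N=\infty$,
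\[
S_0f(K)=G(K)f(m(K)),\qquad G=\begin{pmatrix}wM_2&0\\ *&m'^2\end{pmatrix},
\]
with entries in $H^\infty(\Omega)$.

The eigenvalues of $G(K_*)$ are $\chi_\perp>\chi_\parallel^2$. Let $\Pi$ be the spectral projection for the first, and put $G_n(K)=\chi_\perp^{-n}G(K)G(m(K))\cdots G(m^{n-1}(K))$. The factors converge geometrically to a matrix with bounded powers. Hence the $G_n$ are bounded, and for some $q<1$,
\[
G_n=G_{\lfloor n/2\rfloor}\Pi+O(q^n),\qquad G_{n+1}\Pi=G_n\Pi+O(q^n).
\]
Thus $\chi_\perp^{-n}S_0^n$ converges geometrically to the rank-one projection $f\mapsto G_\infty(\cdot)\Pi f(K_*)$.

In the first layer $U=0$ and $V=w/d$. We therefore take $f=(1,0)$ and $\mathcal{L}f=(w/d)f_1(K_1)$. Then $\mathcal{L}(P_0f)=(w/d)\prod_{j\geq0}\big(wM_2(m^j(K_1))/\chi_\perp\big)>0$.
\end{proof}

For $N>N_0$, the perturbative coefficients thus fix the exponential rate at which the mean squared derivative grows or decays. This concerns the ensemble mean. The growth rate in a typical network is different; its first correction is computed in \cite{Caesar}.

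\section{Large-order behaviour}\label{sec:large}

\subsection{Divergence of the propagator series}

The factorial in \eqref{gevrey} cannot be removed.

\begin{theorem}\label{thm:div}
Fix $b>0$, $x$ and $\ell\geq3$. For Lebesgue-almost every $w>0$, the coefficients $F_k$ of the propagator $X_\ell$ satisfy
\[
0<\limsup_{k\to\infty}\big(|F_k|/k!\big)^{1/k}<\infty .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, we compute the leading term of $F_k$ at small $w$ and then use analyticity in $w$.

Let $\kappa_j(K)$ be the cumulants of $\phi(\sqrt Kg)^2$, so that $m=b+w\kappa_1$. Expanding \eqref{TL} in $1/N$ and letting $\Lambda\to\infty$ gives differential operators $\mathcal{T}_k$, defined by
\[
\sum_kN^{-k}\mathcal{T}_kf(K)=\exp\Big(\sum_{j\geq2}\frac{w^j\kappa_j(K)}{j!\,N^{j-1}}\,\partial_y^j\Big)f(y)\Big|_{y=m(K)} .
\]
Since $X_\ell=(T_N^{\ell-2}m)(K_1)$,
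\begin{equation}\label{Fk}
F_k(w)=\sum_{k_1+\cdots+k_{\ell-2}=k}\big(\mathcal{T}_{k_1}\cdots\mathcal{T}_{k_{\ell-2}}m\big)(K_1).
\end{equation}
For small $\rho>0$ we also have
\[
\mathcal{T}_kf(K)=\frac{k!}{(2\pi i)^2}\oint_{|s|=\rho}\oint_{|\zeta|=\rho^2}f\Big(\frac{\psi(s,K)-\zeta}{s}\Big)\frac{d\zeta}{\zeta^{k+1}}\frac{ds}s .
\]
Indeed, both sides are finite combinations of derivatives of $f$ at $m(K)$, and they agree on all exponentials.

The argument of $f$ in this integral is within $O(\rho)$ of $m(K)$. Fix $w_0>0$ and let $J=[b,b+w_0(1+|x|^2/d)]$. For any small complex neighbourhood of $J$, there is a smaller one on which $|\mathcal{T}_kf|$ is at most $k!\rho^{-2k}$ times the supremum of $|f|$ on the first. This holds for all complex $w$ close enough to $[0,w_0]$. Iterating $\ell-2$ times, we obtain a bounded convex complex neighbourhood $\mathcal{U}$ of $[0,w_0]$ on which $F_k$ is holomorphic and $|F_k|\leq C^{k+1}k!$.

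For $k\geq1$, the operator $\mathcal{T}_k$ carries at least $k+1$ powers of $w$, and it differentiates its argument. The derivatives of the iterate $m^j$ are $O(w^j)$. The lowest power of $w$ in \eqref{Fk} therefore comes only from $k_{\ell-2}=k$. So $H_k(w)=F_k(w)/(k!\,w^{k+2})$ is holomorphic on $\mathcal{U}$, is bounded there by $C^{k+1}$, and satisfies
\[
H_k(0)=\frac{\kappa_{k+1}(b)}{k!}\cdot\frac{\kappa_1^{(k+1)}(b)}{(k+1)!}.
\]
Since $\kappa_1=1-M_1$, we have
\[
\frac{|\kappa_1^{(j)}(b)|}{j!}=\Big|\binom{-1/2}{j}\Big|\,\E\frac{(2\tau)^j}{(1+2b\tau)^{j+1/2}}\geq c^j .
\]
Moreover $\limsup_j|\kappa_j(b)/j!|^{1/j}>0$. Otherwise the moment generating function of $\phi(\sqrt bg)^2$ would be a zero-free entire function of exponential type. It would then be an exponential, and the variable would be constant. Thus
\begin{equation}\label{Hk}
\limsup_k|H_k(0)|^{1/k}>0 .
\end{equation}

Suppose that $|H_k|^{1/k}\to0$ on a subset of $(0,w_0]$ of positive measure. By Egorov's theorem, the convergence is uniform on a compact subset $E$ of positive measure. This set has positive capacity, so its harmonic measure $\omega$ in $\mathcal{U}\setminus E$, seen from $0$, is positive. The two-constants theorem \cite{Ransford} gives $|H_k(0)|\leq(\sup_E|H_k|)^\omega C^{(k+1)(1-\omega)}$, contradicting \eqref{Hk}.
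\end{proof}

\subsection{Perturbing the activation}

One might expect Theorem~\ref{thm:main} to hold whenever the activations are analytic. It does not. Let $\mathcal{B}$ be the Banach space of real sequences with $\sum_{j\geq1}|\xi_j|e^j<\infty$, and put $O_\xi(h)=\sum_j\xi_j(1-\cos jh)$.

\begin{proposition}\label{prop}
Suppose that $\E\,\phi(\sqrt{K_1}g)^2>1/2$. For all $\xi$ outside a meagre subset of $\mathcal{B}$, there is no function $B$ for which $\E\,O_\xi(h_2^1)$ equals an absolutely convergent integral \eqref{borel} at all large integers $N$.
\end{proposition}

\begin{proof}
We first show that $M(\cdot,K_1)$ has a zero $s_1$ with $\Re s_1>0$. The variable $Y=\phi(\sqrt{K_1}g)^2$ has a positive density on $(0,1)$. For such a variable, Titchmarsh's product formula \cite{Titch} states that $\E e^{zY}=e^{z/2}\prod_n(1-z/z_n)$, with the zeros ordered by modulus. Hence $-\sum_n1/z_n=\E Y-\frac12>0$. Some $z_n$ thus has negative real part, and we take $s_1=-z_n/w$.

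Let $\mathcal{B}_n$ be the set of $\xi$ for which $\E\,O_\xi(h_2^1)$ extends from the integers $N>n$ to a holomorphic function on $\Re N>n$ bounded by $n|N|$. Every $\xi$ with a representation \eqref{borel} lies in some $\mathcal{B}_n$. These sets are convex and symmetric, and they are closed by Montel's theorem. It suffices to show that none contains a neighbourhood of $0$.

Suppose that $\mathcal{B}_n$ does. With $t=j^2/2$, we have $\E\cos(jh_2^1)=e^{-bt}M(t/N,K_1)^N$. So for each $j$, the sequence $M(t/N,K_1)^N$ has a holomorphic extension $H(N)=O(|N|)$ to $\Re N>n$. A bounded holomorphic function on a half-plane that vanishes at all large integers is zero. Hence $H=\exp(N\log M(t/N,K_1))$ for large $\Re N$, and the identity of meromorphic functions
\[
(H'/H)'=\partial_N^2\big[N\log M(t/N,K_1)\big]
\]
holds throughout $\Re N>n$. For large $j$, the point $t/s_1$ lies in this half-plane. The residue of the right-hand side there is the order of the zero $s_1$. But the derivative of a meromorphic function has no residues.
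\end{proof}

For small $\xi$, the function $\tilde\phi=\phi\sqrt{1+O_\xi/\phi^2}$ is odd, real analytic and uniformly close to tanh. Using it in the second layer alone changes $X_3$ by $w\,\E\,O_\xi(h_2^1)$. Under the hypothesis of Proposition~\ref{prop}, the resulting propagator is generically not a Borel sum.

\section{Discussion}\label{sec:disc}

For the tanh network \eqref{net} with $\sigma_b>0$, perturbation theory in $1/N$ contains the full information about single-input polynomial correlators. Their Borel transforms have no singularity on the positive axis, and their Borel sums are exact. In particular, this resummation does not break down at any value of $\sigma_w^2$. The leading term of the propagator is the usual mean-field value $m^{\ell-1}(K_1)$, and all corrections to it vanish as $N\to\infty$.

These statements concern the standard network. The covariantized recursion of \cite{JR} is a different model: its effective activation is the sum of a linear term and a multiple of tanh. That activation is unbounded, whereas Lemma~\ref{lem:hol} and the contraction \eqref{harnack} use boundedness. We also use $\sigma_b>0$, which provides the margin in \eqref{sector}. Both extensions remain open.

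Two further problems seem natural. The first is to continue $B$ away from the positive axis and identify its singularities, which for the propagator exist at almost every coupling by Theorem~\ref{thm:div}. This would complete the resurgent analysis suggested in \cite{JR}. The second is to treat several distinct inputs, and eventually training. The variance is then a matrix, and we know of no analogue of the positivity in \eqref{poisson}. Proposition~\ref{prop} shows that summability should not be taken for granted there.

\appendix
\section{Analytic structure of the single-neuron free energy}\label{app}

In this appendix $r$ is real and non-negative. Constants are independent of $r$, $K$, $\theta$ and $\alpha$.

\subsection*{Proof of Lemma~\ref{lem:hol}}

For $n\geq1$, $\tau_n$ is the sum of a fixed multiple of $\gamma_0$ and an independent non-negative variable of mean at most $n$. Its density $\rho_n$ therefore satisfies $\rho_n(y)\leq C$ and $y\rho_n(y)\leq Cn$. Since $|1+2Ky|\geq|1-2|K|y|$, we obtain, for $K\in\Omega$,
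\begin{equation}\label{Rn}
\E|R_n|^{3/2}\leq Cn,\qquad\E|R_n|\leq Cn(1+|K|)^{-1/2}.
\end{equation}
For the first bound, use $y\rho_n\leq Cn$ where $\frac12\leq2|K|y\leq\frac32$; elsewhere $|R_n|\leq\sqrt2$. The second follows from the first if $|K|\leq1$. If $|K|>1$, use $\rho_n\leq C$ for $y\leq1$, and $|R_n|\leq|K|^{-1/2}$ for $y>1$. Thus \eqref{poisson} is holomorphic on $\mathbb{C}\times\Omega$.

Let $\bar M(r,K)=\sum_np_n(r)\E|R_n|$. The quadrant property gives $|\arg M(r,K)|\leq\pi/2$ and
\begin{equation}\label{Mbar}
\bar M/\sqrt2\leq|M|\leq\bar M\leq1+Cr,\qquad
\bar M\geq\max\big(e^{-wr},(1+2wr|K|)^{-1/2}\big).
\end{equation}
The last bound comes from the term $n=0$ and from Jensen's inequality. In particular, $\E|R_n|\leq Cn(1+r)^{1/2}\bar M$ for $n\geq1$. Poisson tails decay exponentially, so for each $\epsilon>0$,
\begin{equation}\label{tail}
\sum_{n>(1+\epsilon)wr}n\,p_n(r)\E|R_n|=o(1)\,\bar M(r,K)\qquad(r\to\infty),
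\end{equation}
uniformly in $K$.

We claim that $\bar M(r+1,K)\leq C\bar M(r,K)$. For bounded $r$ this follows from \eqref{Mbar}. For large $r$, the terms $n\leq2w(r+1)$ make up at least half of $\bar M(r+1,K)$, by \eqref{tail}. For these terms, $p_n(r+1)/p_n(r)\leq(1+1/r)^n\leq C$.

Hence, for $|s-r|\leq1$,
\[
|M(s,K)|\leq e^{2w}\bar M(r+1,K)\leq C|M(r,K)| .
\]
By the Schwarz lemma, $|M(s,K)/M(r,K)-1|\leq\frac12$ on a disc $|s-r|\leq2\eta_0$ of fixed radius. The resulting branches of $\log M$ agree on the real axis, so they patch together. Cauchy's estimates bound their $s$-derivatives on $D\times\Omega$. \qed

\subsection*{Real auxiliary field}

Write $\psi_0=\psi-bs=-\log M$ and $\mu=\min(r,1)$. We need four facts for $r>0$.

\medskip\noindent\textbf{(A)} \emph{For $K\in\Omega$, $\arg\psi_0(r,K)$ lies between $0$ and $\arg K$.}

The function $\psi_0(r,\cdot)$ is holomorphic on $\Omega$, is positive on $(0,\infty)$, tends to $0$ at $0^+$, and has non-negative imaginary part in the upper half-plane. Such a function is a complete Bernstein function \cite[Theorem 6.2]{SSV}: it equals $c_1K+\int_0^\infty\frac{K}{K+y}\,\sigma(dy)$, with $c_1\geq0$ and a positive measure $\sigma$. Each term lies in the stated convex cone.

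\medskip\noindent\textbf{(B)} \emph{For $K>0$, we have $b\leq\partial_s\psi\leq b+w$ and $0\leq K\partial_K\psi\leq\min\big(\frac12,\,r(\partial_s\psi-b)\big)$.}

Let $\langle\cdot\rangle$ be the average over $h=\sqrt Kg$ with normalized weight $e^{-rw\phi(h)^2}/M$. Then $\partial_s\psi=b+w\langle\phi^2\rangle$ and $K\partial_K\psi=rw\langle h\phi\phi'\rangle$, and $0\leq h\phi\phi'\leq\phi^2\leq1$. The bound $\frac12$ follows from $-K\partial_KR_n\leq R_n/2$.

\medskip\noindent\textbf{(C)} \emph{For $|\arg K|\leq3\pi/4$, we have $|K\partial_K\psi|+|(K\partial_K)^2\psi|\leq C\mu$ and $|K\partial_K\partial_s\psi|\leq C$.}

By Lemma~\ref{lem:hol} and $\psi(0,K)=0$, we have $|\Im\psi|\leq C\mu$ and $|\partial_s\psi|\leq C$ on $\Omega$. Apply interior derivative estimates in the variable $\log K$.

\medskip\noindent\textbf{(D)} \emph{There is $\delta>0$ such that, for every $r>0$ and $K\in\Omega$, either $|\Im\psi|\geq\delta\mu$ or $\Re\partial_s\psi\geq3b/4$.}

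From \eqref{poisson},
\[
\partial_s\psi-b=\sum_n(w-n/r)\,p_n(r)\,M_n/M .
\]
The terms with $n\leq wr$ have non-negative real part, since $M_n$ and $M$ lie in the same quadrant. By \eqref{Mbar} and \eqref{tail}, the other terms total at most $\sqrt2\,\epsilon w+o(1)$ in modulus. Choosing $\epsilon$ small, we get the second alternative for all $r$ beyond some $r_1$.

If (D) failed, there would be a sequence $(r^{(j)},K^{(j)})$ with $r^{(j)}\leq r_1$, along which $\Im\psi/r\to0$ and $\Re\partial_s\psi<3b/4$. By conjugation we may assume $\Im K^{(j)}\leq0$. Pass to a subsequence with $r^{(j)}\to r$ and $K^{(j)}\to K$, allowing $K=\infty$. All the $\Im M_n$ are non-negative along the sequence, so
\[
|\Im\psi|\geq\Im M/|M|\geq c\,r^{(j)}\Im M_1(K^{(j)}).
\]
Hence $\Im M_1(K^{(j)})\to0$. By Fatou's lemma, this excludes finite non-real $K$. It also excludes $K<0$, because $\tau>1/(2|K|)$ has positive probability. So $K\in[0,\infty]$.

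By \eqref{Rn} and uniform integrability, $M_n(K^{(j)})\to M_n(K)$, where $M_n(0)=1$ and $M_n(\infty)=0$ for $n\geq1$. Since $|M_n|\leq C(n+1)$, we may pass to the limit in $\partial_s\psi=b-\partial_sM/M$. The limit is $b$ if $K=0$, is $b+w$ if $K=\infty$, and is at least $b$ otherwise, by (B). This is a contradiction.

\subsection*{Proof of Lemma~\ref{lem:sector}}

Take $\alpha r_*<\eta_0$ and $\alpha<\pi/8$. Put $\vartheta=\pi/2-\theta$ and $s=r-i\eta$, with $\eta=\eta(r)$ and $r>0$. Then
\[
\alpha\mu\leq\eta\leq\alpha r_*\mu,\qquad\eta\leq\alpha r,\qquad\Re(e^{i\theta}s)=r\sin\vartheta+\eta\cos\vartheta .
\]
Taylor's theorem and Lemma~\ref{lem:hol} give
\begin{equation}\label{taylor}
\Re\big(e^{i\theta}\psi(s,K)\big)=br\sin\vartheta+I+\eta\Re\big(e^{-i\vartheta}\partial_s\psi(r,K)\big)+O(\alpha\eta),
\end{equation}
where $I=\Re(e^{i\theta}\psi_0(r,K))$.

If $\arg K\leq\vartheta$, then $I\geq0$ by (A). Otherwise $K$ lies within an angle $(1+\varepsilon)\alpha$ of the ray $\arg K=\vartheta$, and
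\begin{equation}\label{arc}
I\geq-(1+\varepsilon)\alpha\,\sup|K\partial_K\psi| ,
\end{equation}
where the supremum is over the circular arc from that ray to $K$. By (C), $I\geq-C\eta$ in all cases. The last three terms of \eqref{taylor} are therefore together at least $-\frac b2C_1\eta$, for a constant $C_1$ independent of $\alpha$.

\subsubsection*{Regime I: $r\sin\vartheta\geq(C_1+1)\eta$}

Here \eqref{taylor} is at least $\frac b2(r\sin\vartheta+\eta)$, which proves \eqref{sector}.

Outside this regime, $r\sin\vartheta\leq C\eta$, and so $\vartheta=O(\alpha)$. We may then drop the factor $e^{-i\vartheta}$ in \eqref{taylor}, at a cost $O(\alpha\eta)$. For small $\alpha$, it suffices to show that
\begin{equation}\label{goal}
I+\eta\Re\partial_s\psi(r,K)\geq\tfrac34b\,\eta-C\alpha\eta .
\end{equation}

\subsubsection*{Regime II: $r\sin\vartheta<(C_1+1)\eta$ and $\Im K\leq0$}

Here $I\geq0$, so the second alternative in (D) gives \eqref{goal}. In the first alternative, $\Im\psi_0\leq-\delta\mu$. Since $|\psi_0|\leq Cr$,
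\[
I=\sin\vartheta\,\Re\psi_0-\cos\vartheta\,\Im\psi_0\geq-C\eta+\frac{\delta\mu}2\geq\Big(\frac{\delta}{2\alpha r_*}-C\Big)\eta .
\]
As $\partial_s\psi$ is bounded, this gives \eqref{goal} for small $\alpha$.

\subsubsection*{Regime III: $r\sin\vartheta<(C_1+1)\eta$ and $\Im K>0$}

Now $\arg K=O(\alpha)$. Let $\kappa=|K|$. By (C) and \eqref{arc},
\[
I+\eta\Re\partial_s\psi(r,K)\geq\eta\,\partial_s\psi(r,\kappa)-(1+\varepsilon)\alpha\,\kappa\partial_\kappa\psi(r,\kappa)-C\alpha\eta .
\]
If $r\leq r_*$, then $\eta=\alpha r$. By (B), the first two terms on the right sum to at least
\[
\eta\big[\partial_s\psi-(1+\varepsilon)(\partial_s\psi-b)\big]\geq\eta(b-\varepsilon w)\geq\tfrac34b\,\eta .
\]
If $r>r_*$, then $\eta=\alpha r_*$, and by (B) they sum to at least $b\eta-\alpha\geq\frac34b\,\eta$. This proves \eqref{goal}, and with it the lemma. \qed

\end{document}
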